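# The Price of Differential Privacy in Competitive Analysis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online algorithm that moves data or servers in response to requests exposes its configuration to everyone who uses it. We ask how much of its competitive ratio survives when the whole sequence of configurations must be $\varepsilon$-differentially private with respect to each request. We consider finite systems with $m$ request types and streams of $T$ requests fixed in advance. Running time is unrestricted, and ratios are up to an additive term.

In a *placement problem*, objects move in metric spaces under arbitrary joint constraints, and the cost of a request changes by at most the largest displacement of an object. We show that every randomized $c$-competitive algorithm for such a problem can be made private with ratio $c\cdot\mathrm{polylog}(mNT)/\varepsilon$, where $N$ is the number of object–location pairs.

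For arbitrary metrical task systems whose service costs are at most the smallest distance, every *deterministic* $c$-competitive algorithm can be made private with ratio $c^2\cdot\mathrm{polylog}(mT)/\varepsilon$, whatever the number of states. The square is necessary. We construct such a system with deterministic ratio $O(c)$ on which every private algorithm with $\varepsilon\le 1$ has ratio $\Omega(c^2)$.

**Categories and Subject Descriptors.** F.1.2 [Theory of Computation]: Modes of Computation, Online computation

**General Terms.** Algorithms, Privacy, Theory

## 1. INTRODUCTION

Dwork, Naor, Pitassi and Rothblum [14] gave two reasons to study differential privacy [13] under continual observation. One was monitoring. The other was adaptive optimization, for which their example was placing data so as to reduce the cost of accessing it.

The usual standard for adaptive optimization is competitive analysis [20, 6]. The algorithm pays for its moves, and it is compared with an offline optimum that knows the future and may also move. This paper asks whether a competitive guarantee can be made private *because it is a competitive guarantee*, with no information about how it was proved.

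**An Example.** A content network keeps replicas of its files near the places that ask for them. Anyone can locate the replicas by measuring latency. If a film about a rare illness moves to a small town right after one resident watches it, the system has disclosed that request. We want the trajectory of the replicas to be insensitive to any one request, which is the event-level privacy of [14].

A natural plan is to keep a private counter for each request type and react once a type has occurred often. This fails when the expensive requests are all different. A thousand requests, each seen once, may call for a move that none of the counters detects. A second plan is to find privately some configuration that suits the recent requests. This discards the competitive guarantee, which depends on choosing configurations that also hedge against the future.

**Earlier Work.** The private counter of [14, 9] was applied in [14] to prediction with expert advice. That paper also mentions list update, deferring it to a full version that we have not seen. Private prediction is now understood much better, including when the best expert has small loss [2, 17] or changes over time [19]. These are regret bounds, and they do not charge the algorithm for movement in a general metric. Private clustering has been studied under continual observation [12], recently with a consistency requirement [10]. Those algorithms use the structure of clustering. We know of no published transformation that starts from an arbitrary competitive algorithm, and of no superlinear lower bound on the loss in the ratio.

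**Borrowed Ideas.** We use the dyadic time segments of [14, 9] and the work function of competitive analysis [6, 16]. The link between expert weights and task systems goes back to [4]. Entropic regularization of online algorithms appears in [8], and at several scales in [7]. Recovering a regularized algorithm from an arbitrary successful one is in the spirit of [21]. Section 4 combines the exponential mechanism [18], small synthetic databases [5], and distance-to-consistency scores [1]. Its goal is a form of the relative-error query release studied in [15].

## 2. OVERVIEW OF THE RESULTS

Suppose the given algorithm has expected cost at most $c\cdot\mathrm{OPT}+a$, and let $\Delta$ be the diameter of the state space. Our private algorithms have expected cost at most $\Gamma\cdot(\mathrm{OPT}+a+\Delta)$. We call $\Gamma$ their ratio, and assume $0<\varepsilon\le1$.

**Placement Loses Only Logarithms.** For every placement problem and every randomized algorithm, we obtain $\Gamma=c\cdot\mathrm{polylog}(mNT)/\varepsilon$ (Theorem 6.1). Service costs may span any number of scales. Examples include list update, and the $k$-server problem when a request may be served by an unobserved round trip.

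**In General, Privacy Squares the Ratio.** For task systems with service costs in $[0,1]$ and distances at least $1$, and for deterministic algorithms, we obtain $\Gamma=c^2\cdot\mathrm{polylog}(mT)/\varepsilon$ (Theorem 7.1). In the same class, $\Gamma=\Omega(c^2)$ can be forced with $m$ and $T$ polynomial in $c$ (Theorem 7.2). This holds even for $(1,\delta)$-privacy with $\delta=1/(16c)$. For constant $\varepsilon$, the worst-case price in this class is therefore determined up to polylogarithmic factors.

**One Transformation.** Both upper bounds come from Theorem 5.3. The private algorithm maintains a distribution over offline trajectories. The competitive algorithm is used to find a position at which *every* request costs at most $2c$ times its average cost under that distribution. The distribution is updated from private summaries of dyadic segments.

**What Remains Open.** For a general task system with a randomized algorithm or unbounded costs, our bound carries a factor logarithmic in the number of states. We do not determine the joint dependence on $c$ and $\varepsilon$. Our algorithms are neither efficient nor pan-private, and the exponents of the logarithms are large.

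## 3. DEFINITIONS AND TOOLS

Throughout, $T\ge2$ is a power of two, $n=1+\log_2T$, and $z_+=\max(z,0)$.

### 3.1 Task Systems

DEFINITION 3.1. *A* task system *consists of a finite metric space $(S,d)$ of diameter $\Delta>0$, a start state $s_0$, and a set $R$ of $m$ requests. Each request is a $1$-Lipschitz function $r:S\to[0,\infty)$, and one of them, the* blank, *is zero. On a stream $x=(x_1,x_2,\ldots)$, a trajectory $s_1,s_2,\ldots$ costs*
$$\sum_t\big(d(s_{t-1},s_t)+x_t(s_t)\big).$$
*The least such cost is $\mathrm{OPT}(x)$.*

Requests that are not Lipschitz may be served by a round trip within the time step, provided the observer sees only the resting state. Up to a factor of two, this replaces $r$ by the Lipschitz function $\min_{s'}(d(\cdot,s')+r(s'))$.

An online algorithm chooses $s_t$ from $x_1,\ldots,x_t$ and its coins. For $c\ge1$ and $a\ge0$, it is *$(c,a)$-competitive* if its expected cost is at most $c\cdot\mathrm{OPT}(x)+a$ on every fixed finite stream.

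For distributions $p,p'$ on $S$, let $r(p)=\mathbb E_{s\sim p}\,r(s)$. Let $W(p,p')$ be the least expected distance under a coupling of $p$ and $p'$. Then $W$ is a jointly convex metric, and $|r(p)-r(p')|\le W(p,p')$.

### 3.2 Event-Level Privacy

Two streams are *adjacent* if they differ in one position.

DEFINITION 3.2 [13, 14]. *An online algorithm for streams of length $T$ is $(\varepsilon,\delta)$-private if, for all adjacent $x,x'$ and all sets $E$ of trajectories,*
$$\Pr_x[(s_1,\ldots,s_T)\in E]\le e^\varepsilon\Pr_{x'}[(s_1,\ldots,s_T)\in E]+\delta.$$
*It is $\varepsilon$-private if $\delta=0$. The same definition applies to algorithms with other outputs.*

Privacy parameters add under adaptive composition, and post-processing preserves them [13].

THEOREM 3.1 [18]. *Let $\mathcal F$ be finite, and suppose $q(x,F)$ changes by at most $1$ between adjacent streams, for each $F\in\mathcal F$. Selecting $F$ with probability proportional to $e^{-\varepsilon q(x,F)/2}$ is $\varepsilon$-private. With probability at least $1-\beta$, the selected score exceeds the minimum by at most $(2/\varepsilon)\ln(|\mathcal F|/\beta)$.*

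### 3.3 Changing the Measure

Write $\mathrm{KL}$ for relative entropy. On a finite set, Jensen's inequality gives
$$\mathbb E_\nu f\le \mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^{f}.\tag{1}$$
If $0\le f\le B$, then
$$\mathbb E_{\nu'}f\le\left(1+\tfrac1n\right)\big(\mathbb E_\nu f+nB\cdot\mathrm{KL}(\nu\|\nu')\big).\tag{2}$$
To see this, apply (1) to $-f/(nB)$ and use
$$e^{-f/(nB)}\le1-(1-e^{-1/n})\frac fB\le 1-\frac{f}{(n+1)B}.$$

## 4. A PRIVATE SUMMARY OF ONE SEGMENT

We need to estimate the losses of a very large set of experts over a segment of time. Uniformly small error is too much to ask for. Instead we allow a small relative error, plus an additive error that has an exponential tail under a public distribution.

Let $\nu$ be a distribution with full support on a finite set $G$. For $f:G\to\mathbf R$ define
$$\|f\|_+=\inf\{k>0:\ \mathbb E_\nu e^{f_+/k}\le8\}.$$
This functional is monotone and positively homogeneous. It is subadditive by convexity of the exponential. A constant $z\ge0$ has $\|z\|_+\le z$.

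Fix a segment of at most $T$ time periods, and public functions $\ell_{u,r}:G\to[0,1]$ for each period $u$ and request $r$. For a stream $x$ on the segment, put $X_x=\sum_u\ell_{u,x_u}$.

THEOREM 4.1. *Let $0<\gamma\le1/4$, $0<\varepsilon_0\le1$ and $0<\beta<1$. The algorithm of Figure 1 is $\varepsilon_0$-private. With probability at least $1-n^2\beta$, its output $Z$ satisfies*
$$\big\|\,|Z-X_x|-\gamma X_x\,\big\|_+\le\kappa,\qquad\text{where }\ \kappa=\frac{256\,n^4\ln(3mT/\beta)}{\gamma\,\varepsilon_0}.$$

Each inner step of the algorithm roughly halves the number of requests that must be changed to make the estimate accurate. Each pass improves a public upper bound $U$ on the losses.

---

**Summary** $(\nu,\gamma,\varepsilon_0,\beta)$

**Initialization.** Set $B=16n^2\ln(3mT/\beta)/\varepsilon_0$, $\alpha=\gamma/(4n)$, $k=8n^2B/\gamma$, $k_1=B/\alpha+2\alpha k$, and $D_j=T2^{-j}+B$. Let $U$ be the constant function $T$.

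**Processing.** Repeat the following pass $n$ times.

1. Let $\mathcal X=\{x':\|X_{x'}-U\|_+\le k\}$. If it is empty, output $0$ and stop. Otherwise let $F_0=X_{x'}$ for its first member $x'$.
2. For a function $F$, write $\mathcal X_j(F)=\{x'\in\mathcal X:\ \|\,|X_{x'}-F|-2j\alpha U\,\|_+\le jk_1\}$.
3. For $j=1,\ldots,n$, select $F_j$ by Theorem 3.1 with parameter $\varepsilon_0/n^2$. The candidates are the functions $F$ obtained by adding to $F_{j-1}$ at most $4D_{j-1}/B$ terms $\pm B\ell_{u,r}$, and for which $\mathcal X_j(F)\neq\emptyset$. The score is the Hamming distance from $x$ to $\mathcal X_j(F)$.
4. Replace $U$ by $(F_n)_++\gamma U/2$.

**Output** the function $F_n$ of the last pass.

**Figure 1: Summarizing a Segment**

---

CLAIM 4.2. *If $x,x'$ differ in at most $D$ positions, then some sum $F$ of at most $4D/B$ terms $\pm B\ell_{u,r}$ satisfies*
$$\big\|\,|X_x-X_{x'}-F|-\alpha(X_x+X_{x'})\,\big\|_+\le B/\alpha.$$

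PROOF. Write $X_x-X_{x'}$ as a sum of at most $2D$ signed terms $f$, with $\sum|f|\le X_x+X_{x'}$. Keep each term independently with probability $1/B$, and let $F$ be $B$ times the sum of the kept terms.

Fix a point of $G$. The contribution $\zeta$ of a term $f$ to $(\alpha/B)(F-X_x+X_{x'})$ has mean zero, $|\zeta|\le1$, and $\mathbb E\zeta^2\le\alpha^2|f|/B$. Thus $\mathbb Ee^{\pm\zeta}\le e^{\alpha^2|f|/B}$. Multiplying over the terms and using both signs gives
$$\mathbb E\exp\Big(\frac\alpha B\big(|X_x-X_{x'}-F|-\alpha(X_x+X_{x'})\big)_+\Big)\le3.$$
By Markov's inequality, the $\nu$-average of this exponential exceeds $8$ with probability at most $3/8$. More than $4D/B$ terms are kept with probability at most $1/2$. Some outcome avoids both events. □

PROOF OF THEOREM 4.1.

**Privacy.** The data enter only through $n^2$ selections with scores of sensitivity one. Each candidate set is determined by earlier selections, and it is nonempty because it contains $F_{j-1}$.

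**Accuracy.** Assume every selection meets the bound of Theorem 3.1, and write $X=X_x$. Consider a pass in which $x\in\mathcal X$, as is the case in the first pass.

We claim that $x$ is within distance $D_j$ of $\mathcal X_j(F_j)$. This is clear for $j=0$. Suppose $x'\in\mathcal X_{j-1}(F_{j-1})$ is within $D_{j-1}$ of $x$, and take $F$ from Claim 4.2. Since $x,x'\in\mathcal X$, we have $\|\alpha(X+X_{x'})-2\alpha U\|_+\le2\alpha k$. Subadditivity now gives $x\in\mathcal X_j(F_{j-1}+F)$, so some candidate has score zero. There are at most $(3mT)^{4D_{j-1}/B}$ candidates. Hence the selected score is at most $D_{j-1}/2+B/8\le D_j$, as claimed.

Changing at most $D_n\le2B$ requests changes $X$ by at most $2B$ at each point. Therefore $g=|F_n-X|-\gamma U/2$ satisfies
$$\|g\|_+\le nk_1+2B\le k/2+k/8+2B\le k.$$
The new bound $U'$ obeys $X-U'\le g$, so $x\in\mathcal X$ in the next pass as well. It also obeys $U'\le X+U/2+g$. By induction, after $i$ passes,
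$$\|U-2X-T2^{-i}\|_+\le2k.$$
In the last pass, $U$ is the result of $n-1$ passes, and
$$|F_n-X|-\gamma X=g+\tfrac\gamma2(U-2X-1)+\tfrac\gamma2.$$
The right side has $\|\cdot\|_+$ at most $k+\gamma k+\gamma/2\le2k=\kappa$. □

## 5. A GENERAL TRANSFORMATION

Fix a task system and a $(c,a)$-competitive algorithm **Alg**, possibly randomized.

### 5.1 Plans

The transformation uses **Alg** only through a convex set derived from it. For a finite stream $\sigma$, let $p_\sigma$ be the distribution of the state of **Alg** after $\sigma$, and let $A(\sigma)$ be its expected cost. Let $\mathrm{OPT}(\sigma,s)$ be the least cost of serving $\sigma$ and then moving to $s$. Put
$$\rho_\sigma(s)=\mathrm{OPT}(\sigma,s)+\frac{a-A(\sigma)}c.$$
This is the slack of **Alg** against an opponent who ends at $s$. A *plan* is a pair $(p,\rho)$ in the closed convex hull of the pairs $(p_\sigma,\rho_\sigma)$. The empty stream gives the *initial plan*, which sits at $s_0$ and has $\rho=d(s_0,\cdot)+a/c$.

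LEMMA 5.1. *In every plan $(p,\rho)$, the function $\rho$ is nonnegative and $1$-Lipschitz. For every request $r$, there is a plan $(p',\rho')$ such that, pointwise on $S$,*
$$\rho'+\frac{W(p,p')+r(p)}{2c}\le\rho+r.$$

PROOF. Each $\rho_\sigma$ is $1$-Lipschitz, and it is nonnegative by competitiveness. Both properties pass to the closed convex hull.

For $(p_\sigma,\rho_\sigma)$, take the plan of the stream $\sigma r$. We have $\mathrm{OPT}(\sigma r,s)\le\mathrm{OPT}(\sigma,s)+r(s)$ and
$$A(\sigma r)-A(\sigma)\ge W(p,p')+r(p')\ge\tfrac12\big(W(p,p')+r(p)\big).$$
This proves the inequality for these plans. It extends to convex combinations because $W$ is jointly convex. It extends to limits because $0\le\rho'\le\rho+r$, so the corresponding plans $(p',\rho')$ have a convergent subsequence. □

### 5.2 Comparators

The private algorithm will compete with trajectories that have short descriptions. A separate description is allowed for each scale of cost.

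DEFINITION 5.1 (LAYERED FAMILY). *A layered family is a finite set $H$ whose members $h$ have trajectories $h_1,\ldots,h_T$, together with a function $b:R\to[0,\infty)$ and $\Lambda$ layers. Layer $i$ consists of:*

- *a weight $w_i>0$ and a map $h\mapsto h^i$ onto a set $H_i$ of labels;*
- *a positive function $\mu^i$ on $H_i$ with sum at most $1$;*
- *functions $\ell^i_{t,r}:H_i\to[0,1]$, for $t\le T$ and $r\in R$.*

*We require, for all $h,t,r$, that*
$$r(h_t)\le b(r)+\sum_iw_i\,\ell^i_{t,r}(h^i).\tag{3}$$

Set $h_0=s_0$ and $h_{T+1}=h_T$. Let $\mathrm{move}_t(h)$ be the distance travelled through time $t$, and let $\mathrm{move}(h)$ be the total. Define
$$\mathrm{loss}(h,x)=\sum_{t,i}w_i\ell^i_{t,x_t}(h^i),\qquad \mathrm{len}(h)=\sum_iw_i\ln\frac1{\mu^i(h^i)},\qquad w=\sum_iw_i.$$
A distribution $\nu$ on $H$ induces distributions $\nu^i$ on the labels. For a tuple $f$ of functions $f^i:H_i\to\mathbf R$, write
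$$\langle\nu,f\rangle=\sum_iw_i\,\mathbb E_{\nu^i}f^i,\qquad D(\nu\|\nu')=\sum_iw_i\,\mathrm{KL}(\nu^i\|\nu'^i).$$
The same formula defines $D(\nu\|\mu)\ge0$. Operations on tuples are performed layer by layer.

### 5.3 The Algorithm

For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{j(t)}$. The *dyadic segments* are the intervals $(t-2^j,t]$ with $t\le T$ and $0\le j\le j(t)$. Those of a given level $j$ partition $(0,T]$, and there are $n$ levels.

The algorithm appears in Figure 2. Each summary it computes is reliable only near the distribution that was current when its segment began. As the distribution drifts, the summaries of short segments are replaced by that of a longer one. We will show that drift is paid for by growth of the value $v_t$, while the errors caused by drift take back only a fraction of that growth. The maps $\psi_j$ discount short segments slightly more than long ones, so that a replacement rarely erases recorded loss.

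---

**Transformation for Alg with parameters** $(T,\varepsilon)$

**Initialization.** Set $\gamma=1/(4n)$, $\varepsilon_0=\varepsilon/(n\Lambda)$ and $\beta=1/(n^2\Lambda T^2)$, and take $\kappa$ from Theorem 4.1. Set $K=\kappa\ln(8T^2)$, $\theta=16n^2K$, and
$$\psi_j(z)=\big((1+j/n)z-4K(n-j)\big)_+\qquad(0\le j\le n).$$
Let $L_0=0$, and let $p_{-1}$ be the point mass at $s_0$.

**Processing.** For $t=0,1,\ldots,T$:

1. If $t\ge1$, then for each layer $i$ run Summary$(\nu^i_{t^-},\gamma,\varepsilon_0,\beta)$ on the segment $(t^-,t]$ with the functions $\ell^i$, obtaining $Z^i_t$. Set $Y_t=\psi_{j(t)+1/2}(Z_t)$ and $L_t=L_{t^-}+Y_t$.
2. Define
$$Q_t(\nu,\rho)=\langle\nu,L_t\rangle+\theta D(\nu\|\mu)+\mathbb E_{h\sim\nu}\big[\mathrm{move}_{t+1}(h)-\rho(h_{t+1})\big].$$
Choose a saddle point $(\nu_t;\,p_t,\rho_t)$ of $Q_t(\nu,\rho)-W(p_{t-1},p)/(2c)$, minimizing over distributions $\nu$ on $H$ and maximizing over plans $(p,\rho)$. Put $v_t=Q_t(\nu_t,\rho_t)$.
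3. If $t<T$, move from $s_t$ to $s_{t+1}$ using an optimal coupling of $p_{t-1}$ and $p_t$. Then serve $x_{t+1}$.

**Figure 2: Making a Competitive Algorithm Private**

---

The saddle point exists. The objective is continuous, convex in $\nu$, and concave in the plan. A plan with $\max\rho>3\Delta+a/c$ is worse than the initial plan against every $\nu$. We may therefore restrict to a compact convex set of plans and apply the minimax theorem.

Write $W_t=W(p_{t-1},p_t)$.

LEMMA 5.2. *Every $\nu^i_t$ has full support. For all requests $r$, distributions $\nu$, and times $t$ and $s<t$,*
$$r(p_t)\le2c\,\mathbb E_{h\sim\nu_t}\,r(h_{t+1}),\tag{4}$$
$$Q_t(\nu,\rho_t)\ge v_t+\theta D(\nu\|\nu_t),\tag{5}$$
$$\theta D(\nu_t\|\nu_s)+\langle\nu_t,L_t-L_s\rangle\le v_t-v_s+\frac{W(p_{t-1},p_s)-W_t}{2c}.\tag{6}$$

PROOF. For (4), apply Lemma 5.1 to $(p_t,\rho_t)$ and $r$. The resulting plan is no better than $(p_t,\rho_t)$ against $\nu_t$. By the triangle inequality for $W$,
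$$\mathbb E_{\nu_t}\rho_t(h_{t+1})\le\mathbb E_{\nu_t}\rho'(h_{t+1})+W(p_t,p')/(2c).$$
Substituting the inequality of Lemma 5.1 gives (4).

The distribution $\nu_t$ minimizes a linear function plus $\theta D(\cdot\|\mu)$. If some label had mass zero, the derivative toward the uniform distribution on $H$ would be $-\infty$. So all marginals have full support. The difference between the two sides of (5) is then the directional derivative at $\nu_t$ toward $\nu$, which is nonnegative.

For (6), compare the chosen plan with $(p_s,\rho_s)$:
$$v_t-W_t/(2c)\ge Q_t(\nu_t,\rho_s)-W(p_{t-1},p_s)/(2c).$$
Since $\rho_s$ is $1$-Lipschitz, $\mathrm{move}_u(h)-\rho_s(h_u)$ is nondecreasing in $u$. Hence $Q_t(\nu_t,\rho_s)\ge Q_s(\nu_t,\rho_s)+\langle\nu_t,L_t-L_s\rangle$. Now apply (5) at time $s$. □

THEOREM 5.3. *For any layered family and any $0<\varepsilon\le1$, the algorithm of Figure 2 is $\varepsilon$-private. For every $x\in R^T$ and $h\in H$, its expected cost is at most*
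$$O(cn)\Big(\mathrm{move}(h)+\mathrm{loss}(h,x)+\theta\big(\mathrm{len}(h)+w\big)+\frac ac\Big)+2c\sum_tb(x_t)+\mathrm{OPT}(x)+2\Delta,$$
*where $\theta=O(\Lambda n^9\log(mT\Lambda)/\varepsilon)$.*

PROOF.

**Privacy.** The probability of a sequence of summaries is a product of conditional probabilities, one for each call. Each call's reference distribution is determined by earlier summaries. A request lies in the segments of at most $n\Lambda$ calls. On adjacent streams, those factors differ by at most $e^{\varepsilon_0}$ each, and all other factors are equal. The trajectory is a post-processing of the summaries.

**Recorded Losses.** With probability at least $1-1/T$, every call meets the guarantee of Theorem 4.1. Any trajectory costs at most $\mathrm{OPT}(x)+2\Delta T$, so the other outcomes contribute at most $\mathrm{OPT}(x)+2\Delta$ to the expectation. From now on, fix summaries that meet the guarantee. Given them, $s_{t+1}$ has distribution $p_t$, and the expected cost is $\sum_{t<T}\big(W_t+x_{t+1}(p_t)\big)$.

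Write $X_{(s,t]}=\sum_{s<u\le t}\ell_{u,x_u}$, and define
$$\xi_t=\big(|Z_t-X_{(t^-,t]}|-\gamma X_{(t^-,t]}-K\big)_+.$$
In each layer, the mean of $e^{\xi_t/\kappa}$ under $\nu_{t^-}$ is at most $1+8e^{-K/\kappa}=1+T^{-2}$. By (1), for every $\nu$,
$$\langle\nu,\xi_t\rangle\le\kappa\big(D(\nu\|\nu_{t^-})+w/T^2\big).\tag{7}$$
The slope of $\psi_{j+1/2}$ is at most $2$. Changing its index by $1/2$ changes the slope by $2\gamma$ and the offset by $2K$. Therefore
$$\psi_{j(t)}(X_{(t^-,t]})-2\xi_t\le Y_t\le\psi_{j(t)+1}(X_{(t^-,t]})+2\xi_t.\tag{8}$$
On $[0,\infty)$, the maps $\psi_j$ increase with $j$. Each is superadditive, being convex and zero at zero.

Fix $t$, and let $u_j=t-2^j$ for $0\le j\le j(t)$. For $j<j(t)$, we have $j(u_j)=j$ and $u_j^-=u_{j+1}$. Put
$$E_t=2\xi_t+2\sum_{j<j(t)}\xi_{u_j}.$$
If $s=u_j$, then $L_t-L_s=Y_t-\sum_{j\le j'<j(t)}Y_{u_{j'}}$. The segments of the subtracted summaries, together with $(s,t]$, partition $(t^-,t]$. By (8) and superadditivity, every dyadic segment thus satisfies
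$$L_t-L_s\ge\psi_0(X_{(s,t]})-E_t.\tag{9}$$

**Movement.** With the first two sums ranging over all dyadic segments, define
$$\mathcal D=\sum_{(s,t]}D(\nu_t\|\nu_s),\qquad\mathcal G=\sum_{(s,t]}\langle\nu_t,\psi_0(X_{(s,t]})\rangle,\qquad\mathcal E=\sum_{t=1}^T\langle\nu_t,E_t\rangle.$$
Also let $M=\sum_{t=1}^TW_t/(2c)$ and $V=v_T-v_0+2\kappa w$.

Apply (7) with $\nu=\nu_t$ to each of the at most $n$ terms of $E_t$. Each reference time is the left endpoint of a dyadic segment ending at $t$, and none occurs more than twice. As $n\le T$,
$$\mathcal E\le4\kappa\mathcal D+2\kappa w.\tag{10}$$
Substitute (9) into (6). Summing over segments of length one gives
$$M\le v_T-v_0+\mathcal E.$$
For a general segment, $W(p_{t-1},p_s)-W_t\le\sum_{s<u\le t}W_u$. Summing over all $n$ levels therefore gives
$$\theta\mathcal D+\mathcal G\le n(v_T-v_0+M+\mathcal E)\le2n(v_T-v_0+\mathcal E)\le2nV+8n\kappa\mathcal D.$$
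Since $\theta\ge16n\kappa$, we conclude that
$$\tfrac12\theta\mathcal D+\mathcal G\le2nV,\qquad M\le V+4\kappa\mathcal D\le2V.\tag{11}$$
In particular, $V\ge0$.

**Service.** By (3) and (4), the service cost is at most $2c\big(\mathcal S+\sum_tb(x_t)\big)$, where $\mathcal S=\sum_t\langle\nu_{t-1},\ell_{t,x_t}\rangle$.

Let $K_0=4nK\ge1$, so that $z=\min(z,K_0)+\psi_0(z)$. Let $\mathcal D_j$ and $\mathcal G_j$ be the parts of $\mathcal D$ and $\mathcal G$ from level $j$, and put
$$\mathcal S_j=\sum_{(s,t]\text{ of level }j}\big\langle\nu_t,\min(X_{(s,t]},K_0)\big\rangle.$$
Inequality (2) gives $\mathcal S\le(1+1/n)(\mathcal S_0+nK_0\mathcal D_0)$.

Next consider the halves $(s,u]$ and $(u,t]$ of a segment of level $j+1$. Use (2) to replace $\nu_u$ by $\nu_t$ in the term of the left half. The two truncated losses sum to at most $X_{(s,t]}$, so
$$\mathcal S_j\le\left(1+\tfrac1n\right)\big(\mathcal S_{j+1}+\mathcal G_{j+1}+nK_0\mathcal D_j\big).$$
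At the top level, $\mathcal S_{n-1}\le K_0w$. Using $(1+1/n)^n<3$, $2nK_0=\theta/2$ and (11), we obtain
$$\mathcal S\le3\big(K_0w+\mathcal G+2nK_0\mathcal D\big)\le3K_0w+6nV.\tag{12}$$

**The Final Value.** At time $0$, compare the chosen plan with the initial plan. This gives
$$v_0-W_0/(2c)\ge-a/c.$$
Let $\delta_h$ be the point mass at $h$, and let $P=\mathrm{move}(h)+\theta\,\mathrm{len}(h)$. Since $\rho_0,\rho_T\ge0$, inequality (5) gives
$$\theta D(\delta_h\|\nu_0)\le P+a/c,\qquad v_T\le P+\langle\delta_h,L_T\rangle.$$
Now $T^-=0$, $L_T=Y_T$, and $\psi_n(z)=2z$ for $z\ge0$. By (7) and (8),
$$\langle\delta_h,L_T\rangle\le2\,\mathrm{loss}(h,x)+2\kappa\big(D(\delta_h\|\nu_0)+w\big).$$
As $2\kappa\le\theta$, these inequalities combine to give
$$V+W_0/(2c)\le2\big(P+\mathrm{loss}(h,x)+a/c\big)+4\kappa w.$$
The expected cost is at most $W_0+2c\big(M+\mathcal S+\sum_tb(x_t)\big)$, so (11) and (12) complete the proof. □

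## 6. HOW TO PLACE DATA PRIVATELY

DEFINITION 6.1. *A* placement problem *is a task system with $S\subseteq P_1\times\cdots\times P_k$, where each $(P_o,d_o)$ is a finite metric space and $d=\sum_od_o$. Each request must be $1$-Lipschitz for $d_\infty=\max_od_o$. We write $N=\sum_o|P_o|$.*

Here $P_o$ is the set of locations of object $o$. The set $S$ is arbitrary, so it can encode capacities or any other joint constraint.

THEOREM 6.1. *Suppose a placement problem has a randomized $(c,a)$-competitive algorithm. For every $0<\varepsilon\le1$, it has an $\varepsilon$-private algorithm whose expected cost on every $x\in R^T$ is at most*
$$O\!\left(\frac c\varepsilon\,\log^{12}T\cdot\log(mT)\cdot\log(NT)\right)\big(\mathrm{OPT}(x)+a+\Delta\big).$$

PROOF. Let $H=S^T$. For $i=1,\ldots,\log_2T$, put $\delta_i=\Delta2^{-i}$ and $w_i=6\delta_i$.

**Labels.** The $i$th *lazy copy* of $h$ starts at $s_0$. Whenever an object's location in $h_t$ is more than $\delta_i$ from its location in the copy, the copy is updated to the true location. The label $h^i$ lists these updates, each by its time, object and location. Give a list of $q$ updates the weight $\mu^i=\frac12(2NT)^{-q}$. These weights sum to at most $1$.

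An object travels more than $\delta_i$ for each of its updates, so $h^i$ has at most $\mathrm{move}(h)/\delta_i$ updates. Hence
$$\mathrm{len}(h)\le6n\ln(2NT)\,\mathrm{move}(h)+6\Delta,\qquad w\le6\Delta.$$

**Losses.** Write $\bar r=r-\min r$, which takes values in $[0,\Delta]$. Let $\ell^i_{t,r}(h^i)=1$ if some $s\in S$ within $d_\infty$-distance $\delta_i$ of the lazy copy at time $t$ has $\bar r(s)>3\delta_i$. Otherwise let it be $0$. Since $h_t$ is itself within $\delta_i$ of the copy,
$$\bar r(h_t)>3\delta_i\ \Longrightarrow\ \ell^i_{t,r}(h^i)=1\ \Longrightarrow\ \bar r(h_t)>\delta_i.$$
If $\bar r(h_t)>3\Delta/T$, then $3\delta_i<\bar r(h_t)\le6\delta_i$ for some $i$. The first implication therefore gives (3) with $b(r)=\min r+3\Delta/T$. The second gives $\mathrm{loss}(h,x)\le12\sum_tx_t(h_t)$.

Finally, $\sum_tb(x_t)\le\mathrm{OPT}(x)+3\Delta$. Apply Theorem 5.3 with $h$ an optimal trajectory. □

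**List Update.** The objects are the items, their locations are positions on a line, and $S$ is the set of permutations. A request costs the position of the requested item. The distance $d$ is within a factor of two of the number of adjacent swaps [11], and move-to-front is $O(1)$-competitive [20]. So a private list achieves ratio $\mathrm{polylog}(mT)/\varepsilon$ against the best *changing* list.

**Servers.** The objects are $k$ servers, and a request at $v$ costs the distance from $v$ to the nearest server. A $c$-competitive $k$-server algorithm is $2c$-competitive in this system, because each service can be replaced by a round trip. With the algorithm of [3], we obtain a private ratio of $\mathrm{polylog}(NT)/\varepsilon$ on every finite metric.

**Every Task System.** Any system of Definition 3.1 is a placement problem with one object. This gives the ratio $c\log(2|S|)\cdot\mathrm{polylog}(mT)/\varepsilon$ in general.

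## 7. ARBITRARY SYSTEMS WITH BOUNDED COSTS

Call a task system *bounded* if all service costs lie in $[0,1]$ and distinct states are at distance at least $1$. The optimal trajectory of such a system may have no short description. A deterministic competitive algorithm supplies a substitute that does.

THEOREM 7.1. *Suppose a bounded task system has a deterministic $(c,a)$-competitive algorithm. For every $0<\varepsilon\le1$, it has an $\varepsilon$-private algorithm whose expected cost on every $x\in R^T$ is at most*
$$O\!\left(\frac c\varepsilon\,\log^{10}T\cdot\log^2(mT)\right)\big(c\cdot\mathrm{OPT}(x)+a+\Delta\big).$$

PROOF. Let $H$ be the set of lists of pairs $(t,r)$ with strictly increasing times in $\{1,\ldots,T\}$. A list $h$ defines a trajectory by running **Alg** as follows. At time $t$, let $h_t$ be the current state of **Alg**. Then, if $(t,r)$ is in the list and $r(h_t)>0$, feed **Alg** $\lceil1/r(h_t)\rceil$ copies of $r$.

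Use one layer of weight $1$, whose label is the list itself. Take $\mu(h)=\frac12(2mT)^{-|h|}$, $\ell_{t,r}(h)=r(h_t)$ and $b=0$.

Given $x$, build a random list by including $(t,x_t)$ with probability $q_t=x_t(h_t)$. Then $\mathbb E|h|=\mathbb E\,\mathrm{loss}(h,x)$. Let $C$ be the cost of **Alg** on the stream fed to it. Clearly $\mathrm{move}(h)\le C$. Also $|h|\le C$, since on each entry **Alg** either moves or pays $q_t\lceil1/q_t\rceil\ge1$.

In expectation, at most two copies of each $x_t$ are fed. An optimal trajectory for $x$ therefore serves the fed stream at expected cost at most $2\,\mathrm{OPT}(x)$. Since **Alg** is deterministic, its guarantee holds on every realization, and $\mathbb EC\le2c\cdot\mathrm{OPT}(x)+a$. Thus some list satisfies
$$\mathrm{move}(h)+\mathrm{loss}(h,x)+|h|\le3\big(2c\cdot\mathrm{OPT}(x)+a\big).$$
Apply Theorem 5.3 to this list. □

### 7.1 A Quadratic Lower Bound

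The last proof pays the ratio twice: once to find a simple trajectory and once to follow it. Both payments can be necessary.

In the system below, each request that forces a choice also suggests a safe way to make it. A non-private algorithm copies the suggestion. A private one cannot, and it learns that its own choice was unsafe only when changing it has become expensive.

THEOREM 7.2. *For every positive multiple $c$ of $8$, there is a bounded task system with $m=O(c^5)$ and $\Delta=O(c^2)$, and an integer $E=O(c^3)$, such that:*

1. *some deterministic algorithm is $(15c,\,5c(c+1))$-competitive;*
2. *for every $k\ge1$ and every $(1,\frac1{16c})$-private online algorithm for streams of length $kE$, some stream has $\mathrm{OPT}\le2k$ while the algorithm's expected cost on it is at least $kc^2/272$.*

For $k\ge c^2$, the ratio is thus $\Omega(c^2)$ even after the additive term is allowed.

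PROOF.

**The System.** Let $q=48c$ and $E=c^2+\frac c2(c+cq)$.

A *working state* consists of a stack of pairs $(i,v)\in[c]\times[q]$ with distinct indices $i$, and a set $I\subseteq[c]$ of *insured* indices. Pushing or popping a pair is an edge of length $1$. Adding an index to $I$, or removing one, is an edge of length $c$. The start state, called the *root*, has an empty stack and $I=\emptyset$.

There are four kinds of basic request. At a working state, each costs $0$ except as follows.

| Request | Costs 1 when |
|---|---|
| need$(i,v)$ | no pair in the stack has index $i$ |
| probe$(i,v)$ | $(i,v)$ is in the stack and $i\notin I$ |
| reset | the state is not the root |
| pause | never |

A request is either the blank or a basic request carrying a tag $(j,z)\in[E]\times\{0,1\}$. Working states ignore tags.

A *prophet* is a set of tagged requests, none of them a reset, that satisfies two conditions:

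- for each $j$, at most one bit $z$ appears in its tags;
- for no $(i,v)$ does it contain both a need$(i,v)$ and a probe$(i,v)$.

Each prophet is a state, joined to the root by an edge of length $1$. It pays $0$ for its members and for the blank, and $1$ for everything else. Distances are shortest-path distances.

**The Competitive Algorithm.** The algorithm works in phases, each starting at the root.

- On need$(i,v)$ with index $i$ absent, it pushes $(i,v)$.
- On a probe$(i,v)$ that would cost $1$, it *purges*: it empties the stack and insures $i$.
- It counts the resets of the phase that arrive while it is away from the root. Once their number exceeds $|I|$, it returns to the root and the phase ends.

A phase with $g$ purges costs at most $2c(g+1)+2cg+g\le5c(g+1)$, and $g\le c$. It suffices to show that any trajectory pays $\omega\ge(g+1)/3$ during a completed phase.

If the trajectory is never at the root in the phase, it pays for at least $g+1$ resets. Suppose instead that it visits the root. The phase contains a need request, so the trajectory either moves or pays for that request, and $\omega\ge1$.

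Associate with each purge the interval from the need$(i,v)$ that pushed the pair to the probe$(i,v)$ that caused the purge. These intervals are disjoint, and their indices are distinct. The trajectory pays something in at most $\omega$ of them.

In any other interval, it rests at one state that is free on both requests. That state is not a prophet, so it is a working state whose stack contains index $i$. Since the trajectory also visits the root, it pushes or pops index $i$ during the phase. There are thus at most $\omega$ such intervals. Hence $g\le2\omega$ and $g+1\le3\omega$, which proves the first statement.

**The Hard Stream.** The stream consists of $k$ independent epochs of length $E$. An epoch begins with $c^2$ resets, after which all indices are *live*. Then come $c/2$ stages, each with two parts.

1. For $i=1,\ldots,c$, send need$(i,v)$ with a fresh uniform $v$ if $i$ is live. Otherwise send a pause.
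2. Choose a uniform live index $i$. For $v=1,\ldots,q$, send $c$ copies of probe$(i,v)$, or $c$ pauses if need$(i,v)$ has occurred in this epoch. The index $i$ is then no longer live.

The $j$th request of an epoch gets the tag $(j,z)$ with a fresh uniform bit $z$. The non-reset requests of an epoch form a prophet. Visiting it and returning to the root shows that $\mathrm{OPT}\le2k$.

**Removing Prophets.** Take a private algorithm, and replace each prophet in its trajectory by the root. This preserves privacy and does not increase movement. It adds at most $1$ to the service cost for each step spent at a prophet.

Such a step either includes a move or starts at a prophet. A step that starts at a prophet costs at least $1$ with probability at least $1/2$, because of the fresh bit. So the expected number of such steps is at most three times the expected cost. The replacement therefore multiplies the expected cost by at most $4$.

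It remains to show that the modified algorithm's cost $C$ in any one epoch satisfies $\mathbb EC\ge c^2/68$.

**One Stage.** At any time after the epoch's resets, $|I|\le C/c$. Indeed, the algorithm either paid for all $c^2$ resets, or visited the root and then paid $c$ for each insured index.

Let $C_1$ and $C_2$ be the costs of the two parts of a stage, and consider the state at the end of the first part. At most $C_1$ live indices are absent from the stack, since each was either missed or popped during that part.

Call a live index $i$ *lucky* if the stack contains a pair $(i,v)$ such that need$(i,v)$ has occurred in this epoch. Fix a live index $i$ and one of its at most $c/2$ need requests, and condition on the rest of the stream so far. The value $v$ in this request is uniform, and it has affected no other request yet.

Compare with the prefix in which this request is blank, padding both prefixes with blanks. The stack holds at most one pair with index $i$. So privacy, averaged over $v$, bounds the probability that it holds $(i,v)$ by $e/q+1/(16c)\le1/(8c)$. The expected number of lucky indices is therefore at most $c/8$.

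Call a live index *exposed* if it is in the stack, is not among the top $c/8$ pairs, and is neither insured nor lucky. At least $c/2$ indices are live, so
$$\mathbb E[\text{number of exposed indices}]\ge\frac c2-\mathbb EC_1-\frac c8-\frac{\mathbb EC}c-\frac c8.$$
If the second part chooses an exposed index, the algorithm must pay for $c$ probes, insure the index, or pop it. In each case $C_2\ge c/8$. Each live index is chosen with probability at least $1/c$, so $8\,\mathbb EC_2$ is at least the expected number of exposed indices. Hence
$$8\,\mathbb E(C_1+C_2)\ge\frac c4-\frac{\mathbb EC}c.$$
Summing over the $c/2$ stages gives $8\,\mathbb EC\ge c^2/8-\mathbb EC/2$, that is, $\mathbb EC\ge c^2/68$.

The original algorithm thus has expected cost at least $kc^2/272$ on the random stream, and therefore on some fixed stream in its support. □
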